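# A worst-case fluctuation floor for SGD without replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed learning rate $\eta$, stochastic gradient descent (SGD) keeps fluctuating around a minimum of the loss. Adhikari *et al.* found that minibatching without replacement lowers the stationary variance, read at the ends of epochs, from order $\eta$ to order $\eta^3$. We determine how much further it can fall. Each epoch remains uniformly random over a fixed set of $K\ge2$ possible epochs, but different epochs may be correlated in any way that does not depend on the losses. For smooth, strongly convex per-example losses, with $K$ and the dataset size fixed and $\eta\to0$, the smallest worst-case variance at a chosen epoch end is

$$\exp\left[-(1+o(1))\,\frac{\ln^2(1/\eta)}{\ln K}\right].$$

Random blocks of the Prouhet–Thue–Morse sequence attain this value. The main result is the matching lower bound. For every schedule and small $\eta$, we construct a problem in $O(\ln(1/\eta))$ dimensions, with additive minibatch noise and a nearly constant Hessian, on which the variance is at least this large. The results concern the width of the stationary distribution, not its displacement from the minimum.

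## 1 Introduction

The order in which a learning algorithm sees its data shapes its stationary state. Adhikari *et al.* [1] studied this by treating SGD as a nonequilibrium physical system, and identified two separate effects of passing from minibatching with replacement (WR) to minibatching without replacement (WOR). The center of the distribution moves to the minimum of an effective landscape (see also Ref. [2]). The distribution also narrows: its covariance, sampled once per epoch, drops from order $\eta$ to order $\eta^3$. Their SGWORLD sampler corrects the first effect in order to exploit the second.

The narrowing comes from correlations between the steps of one epoch. Successive epochs are still independent, so one can try to correlate them too. Can the variance then be pushed to any power of $\eta$, or even made exponentially small? Is there a floor that no schedule can cross?

Previous work on SGD has gained fixed powers of $\eta$. Following each epoch by its reversal gives a fluctuation term of order $\eta^5$ on quadratic losses [3], and improves the error of momentum methods [4]. Averaging an epoch with its reversal removes the leading dependence on the order when the Hessians are Lipschitz [5]. There are also lower bounds for arbitrary orders [3, 6], but these concern the optimization error. They apply equally to deterministic orders, whose variance is zero, so they do not constrain the fluctuations.

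Here we find the optimal worst-case variance, including the leading constant in its exponent. The schedule that attains it uses Prouhet's sequence [7]. The idea of suppressing fluctuations by this recursion comes from quantum control, where it appears in concatenated dynamical decoupling [8] and random multipolar driving [9]. Mori *et al.* [10] proved an upper bound of the form $e^{-C\ln^2\omega}$ on the heating rate under Thue–Morse driving at frequency $\omega$. Our upper bound is a dissipative counterpart of theirs, with a proof that needs no series expansion and no derivatives beyond the Hessian. The lower bound, which covers every way of correlating the epochs, is to our knowledge new.

Sec. 2 defines the schedules and the class of problems. Sec. 3 describes the Prouhet schedules. Sec. 4 presents the lower bounds and the mechanism behind them. Complete proofs are in Appendices A–D.

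## 2 Theoretical Methods

### 2.1 Schedules and stationary states

Consider $M=nm$ data points with losses $\ell_i(\theta)$, which include any regularization. The total loss is $\mathcal L=M^{-1}\sum_i\ell_i$, and a minibatch $B$ of size $m$ has loss $L_B=m^{-1}\sum_{i\in B}\ell_i$. An *epoch* is an ordered partition of the data into $n\ge2$ minibatches.

Fix a set $\Pi$ of $K\ge2$ distinct epochs. In Ref. [1], $\Pi$ contains all $K=M!/(m!)^n$ of them. A smaller choice, which still gives every data point the same chance of appearing at every step, is the set of $K=n$ cyclic rotations of one epoch.

We count time backward from the moment of observation. A *schedule* is a random sequence $\pi_1,\pi_2,\ldots$ of epochs, with $\pi_1$ the most recent, in which each $\pi_j$ is uniform on $\Pi$. The joint law is arbitrary. It may depend on $\eta$, but not on the losses. Writing $B_1,B_2,\ldots$ for the resulting minibatches, SGD becomes

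$$\theta_{s-1}=\theta_s-\eta\nabla L_{B_s}(\theta_s),\qquad s\ge1. \tag{1}$$

Fix constants $0<h_-<h_+$ and $G>0$, and put $\kappa=h_+/h_-$. A problem, in any dimension, is *admissible* if its losses are $C^2$ and

$$h_-I\preceq\nabla^2\ell_i\preceq h_+I,\qquad |\nabla\ell_i(\theta^*)|\le G, \tag{2}$$

where $\theta^*$ minimizes $\mathcal L$. For $\eta\le1/h_+$ every step is a contraction, so Eq. (1) has a unique bounded solution. This is the stationary state, reached by any training run started in the remote past.

### 2.2 The quantity to be minimized

We measure the fluctuations by the trace of the stationary covariance,

$$V=\mathbb E\,|\theta_0-\mathbb E\theta_0|^2,$$

and define

$$V^*(\eta)=\inf_{\text{schedules}}\ \sup_{\text{admissible problems}}V.$$

Throughout, $\Lambda=\ln(1/\eta)$. Implied constants, and the meaning of "small $\eta$," may depend on $M,n,K,h_\pm,G$.

> **Box 1: Stationary variance under different kinds of minibatching**
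>
> | Minibatching | Observed at | Variance |
> |---|---|---|
> | WR [1] | any step | order $\eta$ |
> | WOR, independent epochs [1] | end of an epoch | order $\eta^3$ |
> | Prouhet blocks of $K^k$ epochs, fixed $k$ | end of a block | $O(\eta^{2k+3})$ |
> | Best schedule, worst admissible problem | chosen epoch end | $\exp[-\Lambda^2/\ln K+O(\Lambda^{3/2})]$ |

## 3 Correlated epochs suppress the variance faster than any power

Label the elements of $\Pi$ by the integers modulo $K$. A level-0 block with offset $a$ is the single epoch $a$. A level-$(k+1)$ block with offset $a$ consists of the level-$k$ blocks with offsets $a,a+1,\ldots,a+K-1$, in that order. Equivalently, epoch number $t=0,1,\ldots$ of a block is $a$ plus the sum of the base-$K$ digits of $t$. For $K=2$ this is the Thue–Morse sequence.

The *Prouhet schedule of level $k$* concatenates level-$k$ blocks with independent uniform offsets, and is observed at the end of a block. Level 0 is WOR training with independent epochs.

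**Theorem 1.** *Let $\alpha=n\eta h_-$ and $\beta=2\kappa^2K\alpha$, and suppose that $K^k\beta\le1$. On every admissible problem, the Prouhet schedule of level $k$ satisfies*

$$V\le 23\,\kappa^6\,(G/h_-)^2\,\alpha^3\,\beta^{2k}K^{k^2}. \tag{3}$$

*For small $\eta$, the choice $k=\lfloor\log_K(1/\beta)\rfloor$ gives $V\le\exp[-\Lambda^2/\ln K+O(\Lambda)]$.*

The reason, worked out in Appendix A, is that the $K$ blocks of one level have a common balance point, where their displacements sum to zero. Running all of them in succession leaves only a remainder, smaller by a factor proportional to $\eta$ times the block length. Each level therefore gains less than the one before, and the gains end when a block lasts as long as the relaxation time.

The balance points of all these levels agree to $O(\eta^2)$. Thus the schedule narrows the distribution around essentially the same center as ordinary WOR training, which lies within $O(\eta)$ of $\theta^*$.

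Global convexity is not needed for this part. Appendix A shows that the same scalings hold for any fixed $C^2$ losses, for the stationary state near a local minimum of $\mathcal L$ with positive definite Hessian.

## 4 Results and Discussion

### 4.1 No schedule does better

**Theorem 2.** *There is a constant $C$ with the following property. For every small $\eta$ and every schedule, some admissible problem satisfies*

$$V\ge\exp\left[-\frac{\Lambda^2}{\ln K}-C\Lambda^{3/2}\right]. \tag{4}$$

*This problem has dimension $O(\Lambda)$, and its losses are $C^\infty$ and differ from one another only by linear terms.*

Theorems 1 and 2 together give

$$\ln V^*(\eta)=-\frac{\ln^2(1/\eta)}{\ln K}+O\big(\ln^{3/2}(1/\eta)\big). \tag{5}$$

The problem in Theorem 2 depends on $\eta$ and on the law of the schedule, but not on the realized order. Its Hessian is uniformly within $o(1)$ of a multiple of the identity. Its third derivatives are not bounded uniformly in $\eta$.

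The same construction shows how long the correlations must last to reach a given power of $\eta$.

**Theorem 3.** *Fix an integer $\nu\ge1$. For $\eta$ small enough, depending also on $\nu$, consider any schedule whose law is invariant under a shift by $\nu$ epochs. Then some admissible problem has*

$$V\ge\eta^{\,2\log_K(n\nu)+9}.$$

This covers every schedule made of independent, identically distributed blocks of $\nu$ epochs. Theorem 1 achieves the exponent $2\lfloor\log_K\nu\rfloor+3$ with blocks of at most that length. Up to a bounded offset, each further factor of $\eta^2$ in the variance costs a factor of $K$ in block length.

### 4.2 A landscape that counts

We outline the construction here and give the proof in Appendices B–D.

A weight in a harmonic well acts as a leaky counter. If it receives a small push whenever the other weights visit a certain region, its position records a discounted number of those visits. If $V$ is very small, almost all training histories must end with nearly the same counts.

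We begin with $K$ counters. Counter $a$ is certain to be pushed near the end of training if the final epoch is $a$. We then add $K$ new counters, and pass a push on to new counter $a$ only when old counter $a$ is behind all the others, relative to their means.

Pushes of this kind raise the minimum of the old counters. The new counters together therefore hold no more than about one old counter, and the typical count falls by a factor of $K$. This step resembles Kraft's inequality for prefix codes. However, the push that signals the final epoch survives, because all the counters must finish level. Since a count cannot exceed $1/\eta$, there is room for only about $\log_K(1/\eta)$ such layers.

Each layer lives on a smaller length scale than the last, because the Hessian must remain bounded. If a push lasts one step, the ratio of scales is about $\eta$, which would lose a factor of two in the exponent of Eq. (4). To recover it, we stretch the pushes as they become rarer. At layer $j$ they last about $K^j$ steps, and the ratio of scales improves to about $\eta K^j$. This is the same ratio that governs the Prouhet schedule.

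### 4.3 The floor is absent from the linearized theory

The stationary theory of Ref. [1] approximates the landscape as quadratic and the noise as additive. In that setting far more suppression is possible. Take $M=2$, $m=1$ and $\ell_{1,2}=\frac12\theta^TH\theta\mp g\cdot\theta$. Encoding the two epochs by signs $\xi_j$ gives

$$\theta_0=\eta^2H\sum_{j\ge0}\xi_j(I-\eta H)^{2j}g.$$

Güntürk [11] constructed signs for which $|\sum_j\xi_jz^j|\le Ce^{-c/(1-z)}$ on $0\le z<1$, a rate that is optimal by Ref. [12]. Multiplying his sequence by one random sign produces a schedule with $V\le C'e^{-c'/\eta}$ on all admissible problems of this form.

The problems in Theorem 2 also have additive noise, and their Hessians are nearly constant. A weak nonlinearity is therefore enough to raise the optimal worst-case variance from exponentially small to the value in Eq. (5).

## 5 Conclusions

The WOR variance of Ref. [1] is the first member of a hierarchy that reaches arbitrarily high powers of $\eta$. For smooth, strongly convex losses, the hierarchy ends at Eq. (5), and no other way of correlating the epochs improves the leading term.

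This is an asymptotic statement at fixed $K$. Level $k$ requires $K^{k+1}n\eta h_+$ to be small, so the gains are accessible only for small families of epochs and small learning rates. Since the center stays displaced, we claim no faster convergence to $\theta^*$. We also make no claim about sampling with injected noise.

It remains open whether the same floor holds in a fixed dimension, and where the floor lies when higher derivatives of the loss are bounded.

## Appendix A: Variance of the Prouhet schedules

Let $F^j_a$ be the map applied to the weights by a level-$j$ block with offset $a$, and put $\alpha_j=K^j\alpha$. The hypothesis of Theorem 1 gives $\eta h_+\le1$, and $\alpha_j\le1$ for $j\le k$. Composing the SGD steps and telescoping, we obtain

$$\mathrm{Lip}(F_a^j)\le e^{-\alpha_j},\qquad \mathrm{Lip}(F_a^j-I)\le\kappa\alpha_j. \tag{A1}$$

Let $\bar\theta_j$ be the fixed point of $K^{-1}\sum_aF^j_a$, and let $\Delta_j=\max_a|F^j_a(\bar\theta_j)-\bar\theta_j|$. We use two observations.

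First, take $N$ nonexpansive maps $\Phi_i$ with $\mathrm{Lip}(\Phi_i-I)\le\lambda$. Suppose that their displacements at a point $x$ sum to zero and have norm at most $\Delta$. After $t$ of the maps, the point has moved by at most $t\Delta$, so the next displacement differs from its value at $x$ by at most $\lambda t\Delta$. Hence the composition moves $x$ by at most $\frac12N^2\lambda\Delta$.

Second, suppose that every $F_a^j$ moves $x$ by at most $r$. Then Eq. (A1) and $1-e^{-\alpha_j}\ge\alpha_j/2$ give

$$|\bar\theta_j-x|\le2r/\alpha_j,\qquad \Delta_j\le r+\kappa\alpha_j(2r/\alpha_j)\le3\kappa r.$$

Apply both observations to the steps of an epoch at $x=\theta^*$, and then to the level-$j$ blocks at $x=\bar\theta_j$. This yields

$$\Delta_0\le\tfrac32\kappa^2\alpha^2G/h_-,\qquad \Delta_{j+1}\le\beta K^{j+1}\Delta_j. \tag{A2}$$

It also gives $|\bar\theta_0-\theta^*|=O(\eta)$ and $|\bar\theta_{j+1}-\bar\theta_j|\le K\kappa\Delta_j$. The $\Delta_j$ are nonincreasing for $j\le k$, with $\Delta_1=O(\eta^3)$ and $k=O(\Lambda)$. Therefore $|\bar\theta_k-\bar\theta_0|=O(\eta^2)$.

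By stationarity, $\theta_0=F^k_a(\theta')$, where $\theta'$ has the same law as $\theta_0$ and is independent of the uniform offset $a$. Write

$$\theta_0-\bar\theta_k=\big[F_a^k(\theta')-F_a^k(\bar\theta_k)\big]+\big[F_a^k(\bar\theta_k)-\bar\theta_k\big].$$

The second bracket has mean zero over $a$. In the cross term, we may therefore subtract $\theta'-\bar\theta_k$ from the first bracket. With $v=\mathbb E|\theta_0-\bar\theta_k|^2\ge V$, Eq. (A1) gives

$$v\le e^{-2\alpha_k}v+2\kappa\alpha_k\Delta_k\sqrt v+\Delta_k^2.$$

We have $1-e^{-2\alpha_k}\ge\frac34\alpha_k$ and $2\kappa\Delta_k\sqrt v\le v/4+4\kappa^2\Delta_k^2$. It follows that $v\le10\kappa^2\Delta_k^2/\alpha_k$. Inserting $\Delta_k\le\Delta_0\beta^kK^{k(k+1)/2}$ proves Eq. (3).

For $x=\log_K(1/\beta)$ and $k=\lfloor x\rfloor$, we have $\beta^{2k}K^{k^2}=K^{(k-x)^2-x^2}\le K^{1-x^2}$. This completes the proof of Theorem 1. ∎

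For the local version, let $h>0$ be the smallest eigenvalue of $\nabla^2\mathcal L(\theta^*)$. Cut off the remainder of each loss from its quadratic Taylor polynomial outside a small ball, so that its Hessian everywhere stays within $h/4$ of its value at $\theta^*$.

For small $\eta$, the epoch maps then satisfy Eq. (A1) with $\alpha=n\eta h/2$ and some constant $\kappa$, and they move $\theta^*$ by $O(\eta^2)$. The argument above applies. The stationary trajectory stays within $O(\eta)$ of $\theta^*$, where the losses are unchanged.

## Appendix B: Turning a circuit of counters into a loss function

By rescaling the losses, the learning rate and the weights, we may assume that $h_-<1<h_+$ and $G=1$. This changes $\Lambda$ by a bounded amount and $V$ by a constant factor. Set

$$q=1-\eta,\qquad R=e^{\sqrt\Lambda}.$$

For small $\eta$, $R$ exceeds any fixed power of $\Lambda$, while $\eta$ times any fixed power of $R$ is small. We use these facts without comment. No constant below depends on the schedule.

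### Circuits and runs

A *signal* is a sequence $\psi(s)\in[0,1]$, $s\ge1$. Its *counter* is

$$Y(s)=\sum_{r>s}q^{r-s-1}\psi(r)\in[0,1/\eta],\qquad s\ge0.$$

It satisfies

$$Y(s-1)=qY(s)+\psi(s),\qquad Y(s)=q^{-s}Y(0)-\sum_{r=1}^sq^{r-1-s}\psi(r). \tag{B1}$$

A *circuit* has layers $j=0,\ldots,k$. Layer $j$ has at most $\max(M,K)$ signals $\psi^j_a$ and a tolerance $\epsilon_j\in(0,1/\eta]$. Each signal has a counter $Y^j_a(s)$, a *reading* $y^j_a(s)$ that approximates the counter, and a constant *reference value* $\bar Y^j_a$.

Layer 0 records the minibatches: $\psi^0_i(s)=1$ if $i\in B_s$, and $\psi^0_i(s)=0$ otherwise.

To describe the other layers, fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define the ramp

$$[v]_{v_0}^{v_1}=\chi\left(\frac{v-v_0}{v_1-v_0}\right).$$

A signal of layer $j\ge1$ is a product of at most $2M+K$ factors, all evaluated at the same time $s$. Two kinds of factor are allowed:

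- A signal of a layer $i$ with $1\le i<j$.
- A ramp $[v]_{v_0}^{v_1}$, or one minus such a ramp. Here $v$ is affine in the readings of one layer $i<j$ and, if $i\ge1$, in its signals. The linear coefficients have magnitude at most $(v_1-v_0)/\epsilon_i$.

Thus $\psi^j(s)$ is a smooth function of $y^0(s),\ldots,y^{j-1}(s)$.

A *run* is a sequence of epochs from $\Pi$, together with any readings such that

$$|y^j_a(s)-Y^j_a(s)|\le\epsilon_j,\qquad |Y^j_a(0)-\bar Y^j_a|\le\epsilon_j \tag{B2}$$

for all $j,a,s$. Its *type* is the epoch $\pi_1$. Deleting top layers turns a run into a run of the smaller circuit.

### The associated problem

Define length scales recursively by

$$\lambda_0=\eta/m,\qquad \rho_j=\lambda_j\epsilon_j,\qquad \delta_{j+1}=\rho_j/R,\qquad \lambda_{j+1}=\eta\delta_{j+1}/R.$$

Then $\rho_j\le\delta_j$ for $j\ge1$, and

$$\rho_{j+1}=\eta\epsilon_{j+1}\rho_j/R^2\le\rho_j/R^2. \tag{B3}$$

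Introduce one weight $x^j_a$ for each signal, let $\theta$ collect these weights, and take the readings to be $y^j_a=x^j_a/\lambda_j$. Fix a smooth, compactly supported function $\sigma$ with $\sigma(x)=x$ on $[-1,1]$. The losses are

$$\ell_i(\theta)=\tfrac12|\theta|^2-x^0_i-\sum_{j=1}^kP_j(\theta),\qquad P_j=\frac{\delta_j^2}{R}\sum_a\sigma(x^j_a/\delta_j)\,\psi^j_a. \tag{B4}$$

Layers are added one at a time. When layer $j$ is added, we set $\bar Y^j_a=\mathbb E\,Y^j_a(0)$, computed for the given schedule in the problem that has layer $j$ on top. This is not circular, because that problem involves only earlier reference values.

Call the circuit *quiet* if its problem has

$$V<\frac{\rho_k^2}{4KR}. \tag{B5}$$

**Lemma 1.** *If $k\le\Lambda^2$ and $\eta$ is small, the problem (B4) is admissible. If the circuit is quiet, its SGD trajectory is a run with probability greater than $1-1/(KR)$. In particular, a quiet circuit has a run of every type.*

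*Proof.* We first show by induction that, as a function of $\theta$,

$$\|\nabla^r\psi^j_a\|\le\delta_j^{-r},\qquad r=1,2.$$

An earlier signal has $r$th derivative at most $\delta_i^{-r}\le\rho_i^{-r}$. For a ramp built on layer $i$, the argument of $\chi$ has gradient at most $C/\rho_i+C/(\epsilon_i\delta_i)\le C'/\rho_i$. Its Hessian is at most $C/(\epsilon_i\delta_i^2)\le C/\rho_i^2$. The terms involving $\delta_i$ are absent when $i=0$. Since $\rho_i\ge\rho_{j-1}$, the product has $r$th derivative at most $C\rho_{j-1}^{-r}\le\delta_j^{-r}$, as claimed.

Consequently $|\nabla P_j|\le C\delta_j/R$ and $\|\nabla^2P_j\|\le C/R$. The Hessians of the losses are within $Ck/R=o(1)$ of $I$. At $\theta^*$, the gradient $\nabla\ell_i=\nabla(\ell_i-\mathcal L)$ has norm at most 1. This proves admissibility.

By Eq. (B3), the layers above $j$ exert a total force of at most

$$\sum_{i>j}|\nabla P_i|\le C\rho_j/R^2. \tag{B6}$$

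For $j\ge1$, the SGD equation for $x^j_a$ is

$$x^j_a(s-1)=qx^j_a(s)+\lambda_j\,\sigma'\big(x^j_a(s)/\delta_j\big)\,\psi^j_a(s)+O(\eta\rho_j/R^2).$$

Its bounded solution satisfies $|x^j_a|\le C\delta_j/R\le\delta_j$, so $\sigma'=1$ along the trajectory. For $j=0$ the same equation holds without the factor $\sigma'$. Summing the recursion gives

$$|y^j_a(s)-Y^j_a(s)|\le C\epsilon_j/R^2, \tag{B7}$$

with zero error when $j$ is the top layer.

Now compare with the problem truncated at layer $j$, padded with zero weights and driven by the same minibatches. Contraction and Eq. (B6) keep the two trajectories within $C\rho_j/R^2$ of each other. Hence

$$|\mathbb E\,y^j_a(0)-\bar Y^j_a|\le C\epsilon_j/R^2. \tag{B8}$$

If the circuit is quiet, Chebyshev's inequality gives $|\theta_0-\mathbb E\theta_0|\le\rho_k/2$ with probability greater than $1-1/(KR)$. On this event, $|y^j_a(0)-\mathbb Ey^j_a(0)|\le\epsilon_j/2$ for all $j$ and $a$. Together with Eqs. (B7) and (B8), this gives Eq. (B2). Each type has probability $1/K$, so each type occurs among these runs. ∎

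## Appendix C: Three ways of adding layers

Consider a layer whose signals are indexed by $\Pi$. We say that it *marks* the interval $[S,T]$, where $n\le S\le T$, if the following hold in every run of every type $a$:

- All its signals vanish for $s<n$.
- $\psi_b(s)=0$ for $b\ne a$ and $s\le T$.
- $\psi_a(s)=1$ for $S\le s\le T$.

### Recognizing the final epoch

Set $\epsilon_0=\eta/R$. Let $r_i(a)\in\{1,\ldots,n\}$ be the time at which data point $i$ is used when $\pi_1=a$. Define

$$\omega_i^a=q^{-n}\big(\bar Y^0_i-q^{r_i(a)-1}\big).$$

The signals of layer 1 are

$$A_a=\prod_{i=1}^M[y^0_i-\omega^a_i]_{-\eta/2}^{-\eta/4}\;[\omega^a_i-y^0_i]_{-\eta/2}^{-\eta/4}.$$

**Lemma 2.** *This layer marks $[n,n]$, and $\sum_aA_a\le1$.*

*Proof.* Distinct epochs use some data point at different times, so $\|\omega^a-\omega^b\|_\infty\ge\eta$ for $a\ne b$. Thus at most one $A_a$ is nonzero. In a run of type $a$, Eqs. (B1) and (B2) give $\|y^0(n)-\omega^a\|_\infty\le3\epsilon_0$, so $A_a(n)=1$.

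Every data point appears once per epoch. Hence $(1-q^n)Y^0_i(0)$ and $(1-q^n)\bar Y^0_i$ lie in $[q^{n-1},1]$. It follows that $\eta Y^0_i(0)\ge1/(2n)$, and that $|\omega^b_i-\bar Y^0_i|\le2n\eta$ for every $b$.

For $1\le s<n$, choose $i\in B_n$. Then $Y^0_i(s)=q^{-s}Y^0_i(0)\ge Y^0_i(0)+1/(2n)$. Therefore $y^0_i(s)-\omega^b_i>\eta$, and every $A_b(s)$ vanishes. ∎

### Comparing counters

Take a layer indexed by $\Pi$, with tolerance $\epsilon$ and positive reference values. Put $\Gamma=\max_{a,b}\bar Y_a/\bar Y_b$ and

$$D_{ab}(s)=\frac{\bar Y_a}{\bar Y_b}Y_b(s)-Y_a(s).$$

Let $d_{ab}(s)$ be the same expression formed from the readings. Note that $d_{ab}$ and $d_{ba}$ have opposite signs.

In any run, $|d_{ab}-D_{ab}|\le2\Gamma\epsilon$ and $|D_{ab}(0)|\le2\Gamma\epsilon$. If $\psi_b$ vanishes through time $s$ and $q^{-s}\le2$, Eq. (B1) therefore gives

$$\Big|d_{ab}(s)-\sum_{r=1}^sq^{r-1-s}\psi_a(r)\Big|\le6\Gamma\epsilon. \tag{C1}$$

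The next two lemmas share the following hypothesis, in which $\tau$ is a positive integer.

> **(H)** The top layer has tolerance $\epsilon=\tau/R^4$ and marks $[S,T]$, where $T=n-1+\tau$ and $\eta T\le1/2$.

Under (H) we have $q^{-T}\le2$.

### Thinning

**Lemma 3.** *Assume (H), and suppose that $\bar Y_a>1/(\eta R)$ for all $a$. Let $u=\lceil\tau/R\rceil$, with $S+u-1\le T$. One can add a layer of tolerance $\epsilon$ that marks $[S+u-1,T]$. If the enlarged circuit is quiet, the geometric mean of the new reference values is at most $(1+5/R)/K$ times that of the old ones.*

*Proof.* Here $\Gamma\le R$, so $\Gamma\epsilon\le u/R^2$. In particular, the ramps in

$$\psi'_a=\psi_a\prod_{b\ne a}[d_{ab}]_{(1-2/R)u}^{(1-1/R)u}$$

are allowed factors. In a run of type $a$, Eq. (C1) gives $d_{ab}(s)\ge(1-6/R^2)u$ for $S+u-1\le s\le T$. So $\psi'_a=1$ on this interval. The other marking conditions follow from $\psi'_b\le\psi_b$.

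In any run, define $U(s)=\min_bY_b(s)/\bar Y_b$. We claim that

$$U(s-1)\ge qU(s)+(1-4/R)\sum_a\frac{\psi'_a(s)}{\bar Y_a}. \tag{C2}$$

If all $\psi'_a(s)$ vanish, this follows from Eq. (B1). Otherwise exactly one is positive, say $\psi'_a(s)$. Then $D_{ab}(s)\ge1-3/R$ for every $b\ne a$, so $a$ attains the minimum in $U(s)$. Hence

$$\frac{Y_a(s-1)}{\bar Y_a}=qU(s)+\frac{\psi_a(s)}{\bar Y_a},\qquad \frac{Y_b(s-1)}{\bar Y_b}\ge qU(s)+\frac{q(1-3/R)}{\bar Y_a}\quad(b\ne a).$$

Both right-hand sides are at least that of Eq. (C2), which proves the claim.

Iterate Eq. (C2), and use $\epsilon/\bar Y_a\le R^{-3}$, to obtain

$$(1-4/R)\sum_a\frac{Y'_a(0)}{\bar Y_a}\le U(0)\le1+R^{-3}.$$

If the enlarged circuit is quiet, it has a run, and in that run $\bar Y'_a\le Y'_a(0)+\epsilon$. Thus

$$\sum_a\bar Y'_a/\bar Y_a\le1+5/R.$$

The inequality of arithmetic and geometric means finishes the proof. ∎

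### Stretching

**Lemma 4.** *Assume (H), with a quiet circuit and $T-S+1\ge\tau/2$. Suppose that $\bar Y_c\le1/(\eta R)$ for some $c$. Put $\tau'=\lfloor\tau R/100\rfloor$ and $T'=n-1+\tau'$. Then $\eta T'\le1/2$.*

*Moreover, one can successively add layers with tolerances $\eta^2$, $\eta^2$ and $\tau'/R^4$, with one of two outcomes. Either the circuit is not quiet after the first or the second addition, or the third layer marks $[n,T']$.*

*Proof.* A run of type $c$ has $Y_c(0)\ge q^T\tau/2\ge\tau/4$. Hence $\bar Y_c\ge\tau/5$, which implies $\eta\tau R\le5$. Since $T\le T'\le\tau R/80$, we obtain $\eta T'\le1/16$ and

$$(q^{-t}-1)\bar Y_c\le2t/R\le\tau/40\qquad(0\le t\le T'). \tag{C3}$$

Define the deficit of counter $c$, and its reading, by

$$Z(s)=\bar Y_c-Y_c(s-1),\qquad z(s)=\bar Y_c-qy_c(s)-\psi_c(s).$$

In every run $|z-Z|\le\epsilon$. We need three facts.

(i) For $s\le n$ we have $Z(s)\le\epsilon$. Indeed, $\psi_c$ vanishes before time $n$, so $Y_c(s-1)\ge Y_c(0)$.

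(ii) If $r\le s\le T'$ and $Z(r)\ge0$, then $Z(s)\ge Z(r)-\tau/40$. This follows from $Y_c(s-1)\le q^{-(s-r)}Y_c(r-1)$ and Eq. (C3).

(iii) In a run of type $c$ we have $Z(T+1)\ge0.45\,\tau$. This follows from $Y_c(T)\le q^{-T}(\bar Y_c+\epsilon)-\tau/2$ and Eq. (C3).

*First layer: a clock.* Use the single signal

$$\phi=[z]_{0.3\tau}^{0.4\tau}.$$

By (i), it vanishes for $s\le n$ in every run. By (iii), a run of type $c$ has $\phi(T+1)=1$, so its counter satisfies $Y^\phi(0)\ge q^T\ge1/2$.

Suppose the enlarged circuit is quiet. It then has a run of type $c$, so Eq. (B2) forces $Y^\phi(0)\ge0.4$ in every run. Put $w(s)=y^\phi(s)-q^{-n}\bar Y^\phi$. By Eq. (B1), $w(n)\le3\eta^2$. If $s>n$ and $\phi$ vanishes through time $s$, the same equation gives

$$w(s)\ge0.4\eta-3\eta^2\ge\eta/4. \tag{C4}$$

*Second layer: an isolated push.* Use the signals

$$\tilde\psi_a=A_a\,\big(1-[z]_{0.1\tau}^{0.2\tau}\big)\big(1-[w]_{\eta/8}^{\eta/4}\big).$$

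At $s=n$, both parentheses equal 1. Now let $n<s\le T'$. If $\phi(r)>0$ for some $r\le s$, then (ii) gives $z(s)\ge0.3\tau-2\epsilon-\tau/40\ge0.2\tau$, and the first parenthesis vanishes. Otherwise the second vanishes, by Eq. (C4).

Together with Lemma 2, this shows that in a run of type $a$, the only nonzero value of these signals through time $T'$ is $\tilde\psi_a(n)=1$.

*Third layer: a long push.* Suppose the circuit is still quiet. Runs of all types exist, so every reference value of the second layer is at least $q^{n-1}-\eta^2\ge1/2$. For that layer, $\Gamma\le2/\eta$, and the error in Eq. (C1) is at most $12\eta$. Using its comparisons $d_{ab}$, define

$$\hat\psi_a=\prod_{b\ne a}[d_{ab}]_{1/4}^{1/2}.$$

These ramps are allowed because $\Gamma\le1/(4\eta^2)$.

Before time $n$, all the comparisons have magnitude at most $12\eta$, so all the new signals vanish. For $n\le s\le T'$ in a run of type $a$, Eq. (C1) gives $d_{ab}(s)\ge1-12\eta$, and hence $d_{ba}(s)<0$, for every $b\ne a$. Thus $\hat\psi_a(s)=1$ and $\hat\psi_b(s)=0$. The layer marks $[n,T']$. ∎

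## Appendix D: Counting the layers

### Proof of Theorem 2

Start with layer 0 and the layer of Lemma 2, giving the latter the tolerance $R^{-4}$. Add further layers as described below, and stop as soon as the circuit is not quiet.

The construction proceeds in stages $p=0,1,\ldots$. Stage $p$ begins with a layer that satisfies (H) with $S=n$ and $\tau=\tau_p$, where $\tau_0=1$. We apply Lemma 3 as long as all the top reference values exceed $1/(\eta R)$.

The geometric mean of these values starts at no more than $1/\eta$. Thinning is therefore applied at most

$$J=\left\lceil\frac{\ln R}{\ln[K/(1+5/R)]}\right\rceil\le\frac{\sqrt\Lambda}{\ln K}+2$$

times. In total, it removes at most $J\tau_p/R\le\tau_p/2$ points from the marked interval, so the interval conditions of Lemmas 3 and 4 hold. Lemma 4 then starts the next stage, with $\tau_{p+1}\ge\tau_pR/200$.

Every stage has $\eta\tau_p\le1$. It follows that

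$$p\le\frac{\Lambda}{\sqrt\Lambda-\ln200}=\sqrt\Lambda+O(1).$$

The construction can always continue while the circuit is quiet, but it cannot exceed this number of stages. It must therefore stop at a circuit that is not quiet, with $k=O(\Lambda)$. In particular, Lemma 1 applies throughout.

It remains to bound $\rho_k$. We have $\rho_0=\eta^2/(mR)$, and Eq. (B3) gives

$$\ln\frac1{\rho_k}=\ln\frac1{\rho_0}+\sum_{j=1}^k\left[\ln\frac1{\eta\epsilon_j}+2\sqrt\Lambda\right].$$

Stage $p$ contains at most $J+1$ layers of tolerance $\tau_p/R^4$. Each contributes at most $\Lambda-p\sqrt\Lambda+O(\sqrt\Lambda)$ to the sum. The stage also contains at most two layers of tolerance $\eta^2$, each contributing $O(\Lambda)$. Therefore

$$\ln\frac1{\rho_k}\le\left(\frac{\sqrt\Lambda}{\ln K}+3\right)\sum_{0\le p\le\sqrt\Lambda+O(1)}\big(\Lambda-p\sqrt\Lambda+O(\sqrt\Lambda)\big)+O(\Lambda^{3/2})=\frac{\Lambda^2}{2\ln K}+O(\Lambda^{3/2}).$$

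Since Eq. (B5) fails, $V\ge\rho_k^2/(4KR)$, which proves Eq. (4). The statements about dimension and the form of the losses follow from Eq. (B4). ∎

### Proof of Theorem 3

Run the same construction, and suppose that it reaches a quiet circuit with top layer $j\ge1$ in stage 0. Here $\tau=u=1$, so this layer marks $[n,n]$.

For each integer $t\ge0$, the trajectory shifted by $tn\nu$ steps has the same law as the original. By Lemma 1, it is a run of type $a$ with probability at least $(1-1/R)/K$. On that event, $\psi^j_a(n+tn\nu)=1$. Summing over $t$,

$$\eta\bar Y^j_a\ge\frac{1-1/R}{K}\,\frac{\eta q^{n-1}}{1-q^{n\nu}}\ge\frac{1-o(1)}{Kn\nu}. \tag{D1}$$

This exceeds $1/R$, so the construction remains in stage 0.

On the other hand, $\sum_aA_a\le1$ and Lemma 3 bound the geometric mean of the $\eta\bar Y_a^j$ by $K^{-j}(1+5/R)^{j-1}$. Comparison with Eq. (D1) bounds $j$ independently of $\eta$. For small $\eta$, it then forces the integer inequality $K^{j-1}\le n\nu$.

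The construction therefore stops at some $k\le\log_K(n\nu)+2$. In stage 0 we have $\rho_k=\eta^{k+2+o(1)}$, so

$$V\ge\frac{\rho_k^2}{4KR}\ge\eta^{\,2\log_K(n\nu)+8+o(1)}.$$

For small $\eta$, this implies the stated bound. ∎
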